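# When Does Optimism Decrease in Optimal Commitment, and How Large Is It?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the optimal commitment problem, an experiment costs $C$ per sample and pays a reward $R>\tau C$ only if it is run to its horizon $\tau$ and succeeds. For a single experiment with Gaussian outcomes and a flat prior, Hüyük, Qian and van der Schaar showed that the optimal stopping threshold lies below the greedy one. They called the gap *optimism*, bounded it from above, and observed numerically that it decreases over time. We strengthen this result in two ways within the same model. First, we prove that optimism itself decreases strictly at every time step whenever $R\ge(\tau+\frac12)C$. Second, for every $R>\tau C$, we determine optimism up to absolute constant factors, uniformly in time, horizon, cost and reward. The earlier bound can be too large by a factor of order $\log\tau/\log\log\tau$. We leave monotonicity open in the range $\tau C<R<(\tau+\frac12)C$.

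## 1 Introduction

A clinical trial consumes resources with every patient it recruits, but it yields nothing until its final analysis. Its sponsor must therefore keep asking whether to go on. A greedy sponsor continues when running the trial to the end has positive expected utility. An optimal sponsor also values the option of quitting later, and so tolerates worse interim results.

Hüyük et al. (2023) formalized this as the *optimal commitment problem* (OCP). They analyzed the case of one Gaussian experiment and designed their algorithm around three properties of the optimal policy: it uses a threshold, it is optimistic, and its optimism fades. The first two properties are proved in their paper. For the third, their Proposition 4 gives an upper bound that vanishes at the deadline. That bound neither compares optimism at two different times nor says how large optimism is. This leaves the question: *Does the optimal policy become greedier with every sample, and how far from greedy is it?*

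**Contributions** We make two contributions, both for the single-experiment Gaussian model of Section 2. First, we prove that optimism is strictly decreasing whenever $R\ge(\tau+\frac12)C$ (Proposition 2). This asks for half a sample's cost more than the standing assumption $R>\tau C$. Second, under the standing assumption alone, we give matching upper and lower bounds on optimism and on the success probability at which the experiment should be abandoned (Proposition 3). Both results start from a known duality between optimal stopping and first-passage problems (Ekström and Janson, 2016), which we specialize to OCP in Proposition 1.

## 2 Optimal commitment problem

**Experiment** Outcomes are independent $\mathcal N(\theta,1)$ variables, $\theta$ has a flat prior, and $\mu_t$ is the mean of the first $t$ outcomes. Each sample costs $C>0$. The reward $R$ is paid if the experiment reaches time $\tau\ge2$ and $\mu_\tau>\alpha/\sqrt\tau$. We always assume $R>\tau C$. Write $\phi$, $\Phi$ and $\bar\Phi=1-\Phi$ for the standard normal density, distribution function and tail, and $\xi$ for a standard normal variable. Set

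$$c=\frac CR,\quad v_t=\frac1t-\frac1\tau,\quad \delta_t^2=v_t-v_{t+1}=\frac1{t(t+1)},\quad q_t=(\tau-t)c,\quad w_t=1-q_t .$$

In units of $R$, $q_t$ is the remaining cost and $w_t$ is the net gain from a success. With $\nu=R/C-\tau>0$, we have $w_t=c(t+\nu)$. Hence

$$\frac{w_{t+1}}{w_t}=1+\frac1{t+\nu}<1+\frac1t\le2. \tag{1}$$

**Value function** The centered statistic $x_t=\mu_t-\alpha/\sqrt\tau$ has independent predictive increments $x_{t+1}-x_t\sim\mathcal N(0,\delta_t^2)$. Let $P_sU(x)=\mathbb E\,U(x+\sqrt s\,\xi)$. The optimal value in units of $R$ satisfies the Bellman equation (Hüyük et al., 2023)

$$V_\tau(x)=\mathbb 1\{x>0\},\qquad V_t=\big(P_{\delta_t^2}V_{t+1}-c\big)^+ . \tag{2}$$

**Thresholds** The optimal policy continues at time $t$ exactly when $x_t>b_t$, where $P_{\delta_t^2}V_{t+1}(b_t)=c$. The predictive probability of success is $\Phi(x_t/\sqrt{v_t})$, so the greedy policy continues exactly when $x_t>g_t:=\sqrt{v_t}\,\Phi^{-1}(q_t)$. Define

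$$\Delta_t=g_t-b_t=\mu_t^{\rm greedy}-\mu_t^*,\qquad p_t^*=\Phi(b_t/\sqrt{v_t}).$$

We call $\Delta_t$ the *optimism*. Propositions 3 and 4 of Hüyük et al. (2023) state that

$$0\le\Delta_t\le\sqrt{v_t}\,\big(\Phi^{-1}(q_t)-\Phi^{-1}(c)\big),\qquad\text{equivalently}\qquad c\le p_t^*\le(\tau-t)c . \tag{3}$$

## 3 How optimistic is the optimal policy?

Recursion (2) can be read as an operation on distributions: add Gaussian noise, then remove the leftmost mass $c$. This identifies the thresholds. The following statement is a special case of the discrete duality in Ekström and Janson (2016, Section 4). All proofs are in Appendix A.

**Proposition 1 (Backward spending).** *Let $B$ be a standard Brownian motion and $A_t=\{B(v_s)>b_s\text{ for }s=t,\dots,\tau-1\}$. For $1\le t<\tau$,*

$$V_t(x)=\mathbb P\big(A_t,\ B(v_t)\le x\big),\qquad \mathbb P(A_t)=w_t,\qquad q_t-p_t^*=\mathbb P\big(A_t^c,\ B(v_t)>b_t\big). \tag{4}$$

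Thus the optimal boundary has *cumulative* crossing probability $q_t$, counted backward from the deadline. The greedy boundary has *marginal* crossing probability $q_t$. Our first result compares how the two boundaries move.

**Proposition 2 (Strictly decreasing optimism).** *If $R\ge(\tau+\frac12)C$, then*

$$\Delta_1>\Delta_2>\dots>\Delta_{\tau-1}=0 .$$

The idea is to follow the quantiles of the distribution $V_t/w_t$ backward in time. This distribution is more log-concave than a Gaussian, so one of its quantiles moves more slowly than the greedy threshold. If the distribution also spreads out enough, then its left endpoint $b_t$ moves more slowly than the greedy threshold too. When $R\ge\frac65\tau C$, every step spreads enough. For smaller rewards, we show that a step spreads enough whenever the boundary accelerates, and that a first violation of monotonicity would force an acceleration.

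Our second result gives the size of optimism. We write $A\asymp B$ if $A/B$ lies between two positive absolute constants, and $A\lesssim B$ for the one-sided bound. Let

$$m_t=\frac{t(\tau-t)}\tau,\qquad L_t=1+\log\frac{w_t}{c\,m_t}>1,\qquad \ell_t=\log\min\Big\{\tau-t,\ \frac{2\tau L_t}{t}\Big\}.$$

**Proposition 3 (Size of optimism).** *For all $R>\tau C$ and $1\le t<\tau$,*

$$p_t^*\asymp\frac c{w_t}\Big(1+\frac{m_t}{L_t}\Big),\qquad \big|\operatorname{logit}q_t-\operatorname{logit}p_t^*-\ell_t\big|\lesssim1 . \tag{5}$$

*Moreover, for $t\le\tau-2$,*

$$\Delta_t\asymp\sqrt{\frac1t-\frac1\tau}\;\frac{\ell_t}{\sqrt{\ell_t+\log(1/q_t)}} . \tag{6}$$

Bound (3) locates $p_t^*$ within a factor $\tau-t$, whereas (5) locates it within an absolute constant. The upper bound on $\Delta_t$ in (3) has the order of (6) with $\ell_t$ replaced by $\log(\tau-t)$. Table 1 shows that the difference is unbounded.

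**Table 1: Orders of magnitude at $t=\tau/2$ as $\tau\to\infty$.**

| Reward | Upper bound (3) | Optimism $\Delta_t$ |
|---|---|---|
| $R=2\tau C$ | $\sqrt{(\log\tau)/\tau}$ | $1/\sqrt\tau$ |
| $R=\tau^2C$ | $\sqrt{(\log\tau)/\tau}$ | $(\log\log\tau)/\sqrt{\tau\log\tau}$ |

## 4 Related work

**Optimal stopping** The option to abandon a project that pays only on completion was studied by Roberts and Weitzman (1981). For OCP, (3) is the strongest earlier result on optimism that we know of. The predictive success probability in our model is a time-changed Bass martingale. Campbell and Engelund (2026) develop a continuous-time free-boundary theory for stopping such martingales, under a terminal loss for declaring the outcome.

**Sequential hypothesis testing** Monotonicity in time of stopping boundaries or values is studied by Ekström and Wang (2021), Milazzo (2023), and Bayraktar and Wang (2026). Proposition 2 concerns the difference between two moving boundaries, so it requires a comparison of their speeds.

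**Inverse first-passage problems** Ekström and Janson (2016) proved the duality behind Proposition 1, and Chen et al. (2021) study the regularity of the continuous-time boundary. In clinical trials, choosing a boundary with prescribed crossing probabilities is the error-spending method of Lan and DeMets (1983). We do not claim Proposition 1 as new.

**Sign changes and dispersion** Comparing the steepness of solutions by counting sign changes goes back to Kolmogorov, Petrovskii and Piskunov (1937). We use the total positivity formulation of Karlin (1968). The link between log-concave convolution and the spreading of quantiles is due to Lewis and Thompson (1981). Our lower bound on $p_t^*$ adapts the standard nondegeneracy argument for obstacle problems (Caffarelli, 1998).

## 5 Conclusion

For a single Gaussian experiment with a flat prior, we determined optimism up to absolute constants and proved that it decreases strictly when $R\ge(\tau+\frac12)C$. Our monotonicity proof does not cover $\tau C<R<(\tau+\frac12)C$, where even a certain success nets less than half the cost of one sample. We have not optimized the constants in Proposition 3, and we make no claim about switching between several experiments.

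## A Proofs of propositions

A function *displays* a pattern such as $(+,-,+)$ if it takes these strict signs at some increasing sequence of points. We use three classical facts.

- **(F1)** If $W$ is bounded and piecewise continuous, every alternating pattern displayed by $P_sW$ is displayed by $W$ (Karlin, 1968, Chapter 5).
- **(F2)** If $f\ge0$ is integrable and $f(x)e^{x^2/(2v)}$ is log-concave, then so is $P_sf(x)\,e^{x^2/(2(v+s))}$ (see Saumard and Wellner, 2014).
- **(F3)** The Mills ratio $M(u)=\bar\Phi(u)/\phi(u)=\int_0^\infty e^{-uy-y^2/2}dy$ satisfies $M'=uM-1$, and $1/M$ is convex on $\mathbb R$ (Sampford, 1953). For $u>0$, Laplace's continued fraction gives
$$\frac u{u^2+1}<M(u)<\frac{u^2+2}{u^3+3u}<\frac1u .$$

### A.1 Proof of Proposition 1

We argue by backward induction, with $A_\tau$ the sure event. By independence of increments,

$$P_{\delta_t^2}V_{t+1}(x)=\mathbb P(A_{t+1},\ B(v_t)\le x).$$

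This function increases continuously and strictly from $0$ to $w_{t+1}>c$, and it equals $c$ at $b_t$. Subtracting $c$ and taking the positive part gives $\mathbb P(A_{t+1},\ b_t<B(v_t)\le x)$. This proves the first two identities. The third follows from $\{B(v_t)\le b_t\}\subseteq A_t^c$. □

In particular, $\Delta_{\tau-1}=0$ and $\Delta_t>0$ for $t\le\tau-2$.

### A.2 Proof of Proposition 2

Lemmas 1–4 show that the distributions $V_t$ spread out backward in time. Lemmas 5 and 6 turn spreading into a comparison of optimism. Lemma 7 controls the greedy threshold.

**Lemma 1.** *Let $t<\tau$ and $s\ge0$, and let $f$ be the density of $P_sV_t$. On the support of $f$, the function $K=-(\log f)''$ is nonincreasing and at least $1/(v_t+s)$. Moreover, $f-e^Q$ does not display $(+,-,+,-)$ for any quadratic $Q$.*

*Proof.* The density $f$ arises from the $\mathcal N(0,v_{\tau-1})$ density by restrictions to right half-lines and Gaussian convolutions. So it is bounded, and it is smooth and positive on its support. The lower bound on $K$ follows from (F2).

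Monotonicity of $K$ implies the last claim. Indeed, the four points of such a pattern would all lie in the support. The third divided difference of $\log f-Q$ at these points would be negative, contradicting $(\log f)'''\ge0$.

Restriction preserves monotonicity of $K$, so it remains to show that convolution does. Suppose $f$ has the property and let $\tilde f=P_sf$ with $s>0$. If $Y$ has density proportional to $f$, then

$$0<-(\log\tilde f)''(x)=\frac1s-\frac{\operatorname{Var}(Y\mid Y+\sqrt s\,\xi=x)}{s^2}<\frac1s .$$

Suppose $(\log\tilde f)'''(x_0)<0$. Let $Q$ be the quadratic Taylor polynomial of $\log\tilde f$ at $x_0$, minus $\varepsilon(x-x_0)$. For small $\varepsilon>0$, the function $\tilde f-e^Q$ displays $(+,-,+,-)$ near $x_0$. Since $e^Q$ is a multiple of a Gaussian density with variance greater than $s$, it equals $P_se^{Q_1}$ for a concave quadratic $Q_1$. By (F1), $f-e^{Q_1}$ displays the same pattern, a contradiction. □

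Let $X_t^s$ be the inverse of $P_sV_t$ on $(0,w_t)$, and let $J_t^s=(X_t^s)'$. Write $X_t=X_t^0$, with $X_\tau\equiv0$. By (2), for $t<\tau$,

$$X_t(y)=X_{t+1}^{\delta_t^2}(y+c),\qquad X_t(0+)=b_t . \tag{7}$$

The heat equation gives $\partial_sX_t^s=-\frac12(\log f)'(X_t^s)$, and hence $\partial_s\log J_t^s=\frac12K(X_t^s)$. By Lemma 1, for $t<\tau$ and $0<s\le s'$,

$$\frac{J_t^{s'}(y)}{J_t^s(y)}\ \text{ is nonincreasing in }y\text{ and is at least }\sqrt{\frac{v_t+s'}{v_t+s}} . \tag{8}$$

**Lemma 2.** *Let $t<\tau$, $\sigma,s>0$ and $\gamma\in\mathbb R$. On $(0,w_t)$, every alternating pattern displayed by $X_t^{\sigma^2s}-\sigma X_{t+1}^s-\gamma$ is displayed by $X_t-\sigma X_{t+1}-\gamma$.*

*Proof.* Put $W(x)=V_{t+1}(x)-V_t(\sigma x+\gamma)$. Then $P_sW(x)=P_sV_{t+1}(x)-P_{\sigma^2s}V_t(\sigma x+\gamma)$. The first function in the statement has the same sign at $y$ as $P_sW$ has at $X_{t+1}^s(y)$. By (F1), $W$ displays the pattern at some points $x_1<\dots<x_k$.

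Let $y_i$ be the average of $V_{t+1}(x_i)$ and $V_t(\sigma x_i+\gamma)$. These levels are positive and nondecreasing. If $y_i<w_t$, then $X_t(y_i)-\sigma X_{t+1}(y_i)-\gamma$ has the sign of $W(x_i)$. If $y_i\ge w_t$, then $W(x_i)>0$, so this can happen only for $i=k$. In that case, replace $y_k$ by a level just below $w_t$, where $X_t\to\infty$ while $X_{t+1}$ stays bounded. □

A function $D$ is nondecreasing exactly when no $D-\gamma$ displays $(+,-)$. It is quasi-convex exactly when no $D-\gamma$ displays $(-,+,-)$. Lemma 2 therefore transfers both properties.

For $t\le\tau-2$, say that *step $t$ spreads by $\sigma$* if

$$X_t(y)-b_t\ge\sigma\big(X_{t+1}(y)-b_{t+1}\big)\quad\text{for all }y\in(0,w_t).$$

A step that spreads by $\sigma$ also spreads by every smaller positive factor.

**Lemma 3.** *Every step $t\le\tau-2$ spreads by $\lambda_t=\sqrt{(1+1/t)(1+1/\tau)}$.*

*Proof.* We show by backward induction that $X_t-\lambda_tX_{t+1}$ is nondecreasing. This is clear for $t=\tau-1$. For $t\le\tau-2$, put $\sigma=\lambda_{t+1}$ and $s=\delta_{t+1}^2$, so that $\sigma^2s\le\delta_t^2$. The induction hypothesis and Lemma 2 give $J_{t+1}^{\sigma^2s}\ge\sigma J_{t+2}^s$. By (8),

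$$J_{t+1}^{\delta_t^2}\ge\sqrt{\frac{v_t}{v_{t+1}/\sigma^2+s}}\;J_{t+2}^s=\lambda_tJ_{t+2}^s .$$

The equality uses $v_t/\lambda_t^2=\frac1{t+1}-\frac1{\tau+1}$ at $t$ and at $t+1$. Now apply (7). □

**Lemma 4.** *Let $t\le\tau-3$ and $\sigma_t=\delta_t/\delta_{t+1}=\sqrt{1+2/t}$. If $b_t-b_{t+1}>\sigma_t(b_{t+1}-b_{t+2})$, then step $t$ spreads by $\sigma_t$.*

*Proof.* We first prove, without any condition on the thresholds, that

$$X_t-\sigma X_{t+1}\ \text{ is quasi-convex for all }t\le\tau-2\text{ and }\sigma\ge\sigma_t . \tag{9}$$

Let $t=\tau-2$. If $X_t-\sigma X_{t+1}-\gamma$ displays $(-,+,-)$, then by (7) so does

$$W(x)=\Phi\Big(\frac{x-\gamma}{\sigma\delta_{\tau-1}}\Big)-P_{\delta_t^2}V_{\tau-1}(x).$$

Since $W(-\infty)=0$ and $W(\infty)=c>0$, the function $-W'$ then displays $(+,-,+,-)$. This contradicts Lemma 1.

Now let $t\le\tau-3$ and assume (9) at $t+1$. Put $s_1=\delta_{t+1}^2$, and for $0<s\le s_1$ define $\Theta_s=J_{t+1}^{\delta_t^2}/J_{t+2}^s$ on $(0,w_{t+1})$. Since $\delta_t/\sqrt s\ge\sigma_t\ge\sigma_{t+1}$, Lemma 2 shows that $X_{t+1}^{\delta_t^2}-(\delta_t/\sqrt s)X_{t+2}^s$ is quasi-convex. It has no strict local maximum, so

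$$\Theta_s(y)=\delta_t/\sqrt s\quad\Longrightarrow\quad\Theta_s'(y)\ge0 .$$

Fix $y$ with $\Theta_{s_1}(y)\ge\sigma_t$. As $s\downarrow0$, $\Theta_s(y)$ stays bounded, because $V_{t+2}$ has a bounded density. Hence $\Theta_s(y)=\delta_t/\sqrt s$ for some $s\le s_1$. By (8), $\Theta_{s_1}/\Theta_s$ is nondecreasing, so $\Theta_{s_1}'(y)\ge0$.

Consequently, once $\Theta_{s_1}$ exceeds a level $\sigma\ge\sigma_t$, it stays above that level. So $X_{t+1}^{\delta_t^2}-\sigma X_{t+2}^{s_1}$ is quasi-convex, and (7) gives (9).

To prove the lemma, take $\sigma=\sigma_t$. By assumption,

$$\gamma_0:=b_{t+1}-\sigma b_{t+2}<\gamma_1:=b_t-\sigma b_{t+1}.$$

Let $\gamma\in(\gamma_0,\gamma_1)$. The function $X_{t+1}-\sigma X_{t+2}-\gamma$ is quasi-convex and negative near $0$, so it does not display $(+,-)$. By Lemma 2, neither does $X_{t+1}^{\delta_t^2}-\sigma X_{t+2}^{s_1}-\gamma$. The latter is positive at $y=c$, and hence nonnegative for $y>c$. Let $\gamma\uparrow\gamma_1$ and apply (7). □

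For $r\in[\frac12,1)$ and $\beta>1$, define

$$\hat z=\bar\Phi^{-1}\big(r\bar\Phi(z)\big),\qquad\Gamma(z)=\beta\hat z-z .$$

Thus $\Gamma(z)$ is the distance moved by a standard normal quantile when the variance grows to $\beta^2$ and only the upper fraction $r$ is kept.

**Lemma 5.** *If $a>0$ and $\beta^2\ge\Phi(\hat a)/(r\Phi(a))$, then some $z\in(0,\frac14]$ satisfies $\Gamma(a)-\Gamma(z)\ge z^3\log(1/r)$.*

*Proof.* Let $\zeta=\sqrt{2/\pi}$. On $[0,\infty)$, put $T=2\Phi-1$, $\omega=T/(1+T)$ and $N(u)=uM(u)$. Then $\omega'(u)=\zeta e^{-u^2/2}/(1+T)^2$. We need three inequalities.

(i) $\omega^2\ge\zeta u^2\omega'$. This follows from Jensen's inequality in the form $T\ge\zeta ue^{-u^2/6}$.

(ii) $N\ge\frac\pi2\omega$. This is equivalent to $u(1-T^2)\ge\pi\phi T$. With $E(y)=e^{-u^2(1+y^2)/2}$, we have

$$\pi\phi T=u\int_0^1E(y)\,dy,\qquad 1-T^2=\frac4\pi\int_0^1\frac{E(y)}{1+y^2}\,dy .$$

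The second identity holds because both sides vanish at infinity and, by the first, have the same derivative. Both $E(y)$ and $1/(1+y^2)$ decrease in $y$, so Chebyshev's integral inequality gives (ii).

(iii) $N'\ge\omega'$. By (F3) and Jensen's inequality, $N'=M''\ge\zeta^{-1}e^{-2\zeta u}$. Therefore

$$\log(N'/\omega')\ge\log(\pi/2)+\Xi(u),\qquad\Xi(u)=u^2/2-2\zeta u+2\log(2\Phi(u)).$$

Convexity of $\phi/\Phi$ gives $\phi/\Phi\ge\zeta-\zeta^2u$. So $\Xi\ge-(\zeta^2-\frac12)u^2>-0.35$ on $[0,2\zeta]$. Beyond $2\zeta$, $\Xi$ is increasing. Since $\log(\pi/2)>0.45$, (iii) follows.

Next, put $k=\log(1/r)$ and define $u_\theta$ by $\bar\Phi(u_\theta)=e^{-\theta}\bar\Phi(u)$. Then $u_k=\hat u$ and $\partial_\theta u_\theta=M(u_\theta)$. It follows that

$$\partial_\theta\log M(u_\theta)=N(u_\theta)-1,\qquad\partial_\theta\operatorname{logit}\Phi(a_\theta)=2\big(1-\omega(a_\theta)\big).$$

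We have $1+\Gamma'(u)=\beta M(\hat u)/M(u)$, and the hypothesis says that $2\log\beta\ge\operatorname{logit}\Phi(\hat a)-\operatorname{logit}\Phi(a)$. Hence, for $0\le u\le a$,

$$\Gamma'(u)\ge\log(1+\Gamma'(u))\ge\int_0^k\big(N(u_\theta)-\omega(a_\theta)\big)\,d\theta\ge k\big(N(u)-\omega(a)\big). \tag{10}$$

The last step holds because the integrand is nondecreasing. Its derivative is $(MN')(u_\theta)-(M\omega')(a_\theta)$, which is nonnegative by (iii), since $MN'=MM''$ is decreasing and $u_\theta\le a_\theta$.

Finally, let $S(u)=u\omega(u)-\int_0^uN$. By (ii), the AM–GM inequality and (i),

$$S'\le u\omega'-\Big(\frac\pi2-1\Big)\omega\le\frac{(u\omega')^2}{(2\pi-4)\omega}\le\frac{\omega\omega'}{(2\pi-4)\zeta}\le0.55\,\omega\omega' .$$

So $S\le0.275\,\omega^2$. Write $\omega_a=\omega(a)<\frac12$ and choose $z=\omega_a/2$, which is less than both $a$ and $\frac14$. Since $N(u)\le1.26u$,

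$$\int_z^a(N(u)-\omega_a)\,du=-S(a)+\omega_az-\int_0^zN\ge(-0.275+0.5-0.158)\,\omega_a^2\ge\frac{\omega_a^2}{16}\ge z^3 .$$

Integrating (10) over $[z,a]$ completes the proof. □

**Lemma 6.** *If step $t\le\tau-2$ spreads by $w_{t+1}/w_t$, then $\Delta_t>\Delta_{t+1}$.*

*Proof.* Set

$$r=\frac{w_t}{w_{t+1}},\quad\beta^2=\frac{v_t}{v_{t+1}},\quad\delta^2=\beta^2-1,\quad a=\Phi^{-1}(q_{t+1}),\quad\gamma=\frac{b_t-b_{t+1}}{\sqrt{v_{t+1}}} .$$

Then $\Phi(\hat a)=q_t$ and $\Gamma(a)=(g_t-g_{t+1})/\sqrt{v_{t+1}}$, so we must show $\gamma<\Gamma(a)$. By (1), $r\ge\frac12$ and $\beta^2=\frac{t+1}t\frac{q_t}{q_{t+1}}\ge\Phi(\hat a)/(r\Phi(a))$.

Let $F(x)=V_{t+1}(b_{t+1}+\sqrt{v_{t+1}}\,x)/w_{t+1}$ and $\tilde F=P_{\delta^2}F$. The density $f$ of $F$ is supported on $[0,\infty)$, where $-(\log f)''\ge1$ by Lemma 1. The spreading assumption reads

$$\tilde F(\gamma+x)\le1-r+F(rx)\qquad(x\ge0). \tag{11}$$

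*Finding a slow quantile.* Fix $z\in\mathbb R$ and let

$$h(u)=\Phi\big((u-\Gamma(z))/\delta\big)-r\,\mathbb 1\{u>0\}.$$

We have $\int h(u)\phi(z+u)\,du=\bar\Phi(\hat z)-r\bar\Phi(z)=0$. The function $h$ is positive for $u\le0$, and it increases to $1-r$ on $(0,\infty)$. So it is negative exactly on an interval $(0,u_1)$ with $0<u_1<\infty$.

Let $x_0$ be the least $x\ge0$ with $f(x+u_1)/f(x)\le\phi(z+u_1)/\phi(z)$. It exists because the left side is continuous and tends to $0$. The function $\psi(u)=f(x_0+u)/\phi(z+u)$ is log-concave. If $x_0>0$, then $\psi(0)=\psi(u_1)$. If $x_0=0$, then $\psi(0)\ge\psi(u_1)$ and $\psi$ vanishes for $u<0$.

In both cases, $\psi$ is nondecreasing on $(-\infty,0]$, is at least $\psi(u_1)$ on $[0,u_1]$, and is at most $\psi(u_1)$ elsewhere. Hence

$$\int h(u)f(x_0+u)\,du=\int h(u)\big(\psi(u)-\psi(u_1)\big)\phi(z+u)\,du<0 .$$

The inequality is strict because $\psi=0$ for $u<-x_0$. It says that $\tilde F(x_0+\Gamma(z))>1-r+rF(x_0)$. Define $x_1\in[0,x_0]$ by $F(x_1)=rF(x_0)$. Comparing with (11) at $x=x_1/r$ gives

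$$\gamma<\Gamma(z)+x_0-x_1/r . \tag{12}$$

*Bounding the remainder.* For $0\le u\le x\le x_0$, monotonicity of $\psi$ gives $f(x-u)/f(x)\le e^{zu-u^2/2}$. Therefore

$$\frac{F(x)}{f(x)}-x\le\int_0^\infty\big(e^{zu-u^2/2}-1\big)^+du\le\tfrac23\max\{z,0\}^3e^{z^2/2}=:\varepsilon_z .$$

Equivalently, $(x/F)'\le\varepsilon_zf/F^2$ on $(0,x_0]$. Integrating from $x_1$ to $x_0$ gives

$$x_0-x_1/r\le\varepsilon_z(1/r-1),$$

which also holds trivially if $x_0=0$.

If $a\le0$, take $z=a$. Then $\varepsilon_z=0$, and (12) is the claim. If $a>0$, take $z$ from Lemma 5. Since $1/r-1\le\log(1/r)/\log2$ and $\frac23e^{1/32}<\log2$, the remainder is at most $z^3\log(1/r)$. So (12) again gives $\gamma<\Gamma(a)$. □

**Lemma 7.** *If $\frac56\le\tau c<1$ and $t\le\tau-3$, then $g_t-g_{t+1}\ge\sigma_t(g_{t+1}-g_{t+2})$.*

*Proof.* Extend $g$, $q$ and $m$ to real $t\in(0,\tau)$. Put $s=t/\tau$, $a=\Phi^{-1}(q)$, $\eta=sq/\phi(a)$ and $G(t)=-tg'(t)$. Using $m'=1-2s$ and $a'=-\eta/m$, we obtain

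$$G=\frac{a/2+\eta}{\sqrt m},\qquad-tG'=\frac{\Pi}{(1-s)\sqrt m},\qquad\Pi=s\eta+a\eta^2+\frac{a(1-2s)}4 .$$

We check that $\Pi\ge\frac1{16}(a/2+\eta)^+$ in four cases. When $a<0$, write $u=-a$, so that $\eta=sM(u)$.

- *$s\le\frac14$.* Here $q\ge\frac58$, so $a>0.3$. Then $\Pi-a/32\ge a(\eta^2+\frac3{32})\ge0.18\,\eta$.
- *$s>\frac14$ and $a\ge0$.* Here $s\le\frac12$, so $\Pi\ge\eta/4$. Also $\Phi(a)\ge a\phi(a)$ gives $\eta\ge a/4$, so $a/2+\eta\le3\eta$.
- *$s\ge\frac12$ and $a<0$.* By (F3), $\Pi\ge s\eta(1-uM(u))\ge\eta/(2u^2+6)>0$. If $a/2+\eta>0$, then $u^2<2$, so $\Pi\ge\eta/10$.
- *$s<\frac12$ and $a<0$.* Here $\frac5{12}<q<\frac12$, so $s>0.4$, $u<0.22$ and $1<M(u)<1.26$. Then $\eta>0.4$ and $\Pi\ge0.288\,\eta-0.011\ge\eta/4$.

Thus $G$ is nonincreasing, and $t^{1/16}G(t)$ is nonincreasing where $G>0$. Whatever the sign of $G(t'')$, it follows that

$$G(t')\ge A\,G(t'')\qquad\text{whenever }t'<t''\text{ and }1\le A\le(t''/t')^{1/16} . \tag{13}$$

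Let $x=\frac12\log(1+1/t)$ and $\chi_t=x/\sinh x$. Since $\delta_t=2\sinh x$,

$$\frac{g_t-g_{t+1}}{\delta_t}=\chi_t\int_0^1G\big(t^{1-y}(t+1)^y\big)\,dy .$$

Replacing $t$ by $t+1$ multiplies the argument of $G$ by at least $\frac{t+2}{t+1}$. Since $x\le\frac12\log2$ and $x\le\log\frac{t+2}{t+1}$,

$$1\le\frac{\chi_{t+1}}{\chi_t}\le e^{x^2/6}\le\Big(\frac{t+2}{t+1}\Big)^{1/16}.$$

Apply (13) under the integral with $A=\chi_{t+1}/\chi_t$. □

**Completing the proof.** We already know that $\Delta_{\tau-1}=0$, and that $\Delta_{\tau-2}>0$ if $\tau\ge3$. So let $\tau\ge4$ and $t\le\tau-3$.

Suppose first that $\tau c\le\frac56$, that is, $\nu\ge\tau/5$. Using $\lambda_t\le1+\frac1{2t}+\frac1{2\tau}$,

$$\frac1{\lambda_t-1}-t=\frac{(\lambda_t+1)t\tau}{t+\tau+1}-t\le\frac{(t+\frac12)(\tau-t)}{t+\tau+1}\le(3-2\sqrt2)\Big(\tau+\frac12\Big)\le\frac\tau5\le\nu .$$

Here we used $\max_{0\le y\le1}y(1-y)/(1+y)=3-2\sqrt2$. By (1), $\lambda_t\ge w_{t+1}/w_t$. Lemmas 3 and 6 then give $\Delta_t>\Delta_{t+1}$.

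Suppose now that $\tau c>\frac56$. If the proposition fails, take the largest $t$ with $\Delta_t\le\Delta_{t+1}$. Then $\Delta_{t+1}>\Delta_{t+2}$, and Lemma 7 gives

$$b_t-b_{t+1}\ge g_t-g_{t+1}\ge\sigma_t(g_{t+1}-g_{t+2})>\sigma_t(b_{t+1}-b_{t+2}).$$

By Lemma 4, step $t$ spreads by $\sigma_t$. Since $\nu\ge\frac12$,

$$\sigma_t=\sqrt{1+\frac2t}\ge1+\frac1{t+1/2}\ge\frac{w_{t+1}}{w_t}.$$

Lemma 6 gives $\Delta_t>\Delta_{t+1}$, a contradiction. □

### A.3 Proof of Proposition 3

Fix $t$ and drop it from $q_t,w_t,m_t,L_t,\ell_t$. Write $p=p_t^*$, $n=\tau-t$ and $H=cm/w<1$, so that $L=\log(e/H)$. Note that $\frac12\min\{t,n\}\le m\le\min\{t,n\}$. Let $Z_s=B(v_s)/\sqrt{v_s}$. Let $Y_j=\mathbb P(x_\tau>0\mid x_{t+j})$ be the success probability along the unstopped experiment, which is a martingale.

**Step 1: A uniform moment bound.** We claim that $S_s:=\mathbb E[Z_s^4\mid A_s]\le49$ for all $s<\tau$. By (1), $S_{\tau-1}\le6$. For $s<\tau-1$, put $\lambda=v_{s+1}/v_s$ and $r=w_s/w_{s+1}$. Then $r\ge s/(s+1)\ge\max\{\lambda,\frac12\}$. Since $Z_s=\sqrt\lambda Z_{s+1}+\sqrt{1-\lambda}\,\xi$ with $\xi$ independent of $B$ up to time $v_{s+1}$,

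$$S_s\le\frac{\lambda^2S_{s+1}+6\lambda(1-\lambda)\sqrt{S_{s+1}}+3(1-\lambda)^2}{r}\le\lambda S_{s+1}+(1-\lambda)\big(6\sqrt{S_{s+1}}+6\big).$$

The claim follows by induction. By Proposition 1 and Markov's inequality,

$$p\le\Phi(\sqrt7),\qquad V_s(x)\ge w_s/2\quad\text{for }x>4\sqrt{v_s}\text{ and }s\le\tau . \tag{14}$$

**Step 2: Lower bound on $p$.** From time $t+j$, any policy gains $w_{t+j}$ on success and at most $0$ otherwise. So $V_{t+j}(x_{t+j})\le w_{t+j}Y_j$. Start from $x_t=b_t$. Then $c=\mathbb EV_{t+1}(x_{t+1})\le2wp$. This proves the lower bound on $p$ in (5) when $m<4$.

Let $m\ge4$ and $k=\lfloor m/2\rfloor\ge m/4$. Let $T$ be the first $j\ge1$ with $x_{t+j}\le b_{t+j}$, capped at $k$. By (2) and $w_{t+k}\le2w$,

$$c\,\mathbb ET=\mathbb EV_{t+T}(x_{t+T})\le2w\,\mathbb E\big[Y_T\mathbb 1\{T=k\}\big]. \tag{15}$$

Define $\Psi(y)=(y-p-p\log(y/p))\mathbb 1\{y>p\}$. This function is nonnegative, has a Lipschitz derivative, and satisfies $y\le2\Psi(y)+2p$.

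Interpolate $x$ by a Brownian motion whose remaining variance is $v$. In the clock $\log(v_t/v)$, the martingale $Y$ has volatility $\phi(\Phi^{-1}(Y))$. Applying Jensen's inequality to $\mathbb E[e^{-\theta\xi}\mid\Phi(\xi)\le y]$ and optimizing over $\theta$ gives $\phi(\Phi^{-1}(y))\le y\sqrt{2\log(1/y)}$. Since $\Psi''(y)=py^{-2}\mathbb 1\{y>p\}$, Itô's formula yields

$$\mathbb E\Psi(Y_T)\le p\log(1/p)\,\mathbb E\log\frac{v_t}{v_{t+T}}\le\frac{2p\log(1/p)}m\,\mathbb ET .$$

Here we used $\log(v_t/v_{t+j})=\log(1+j/t)-\log(1-j/n)\le2j/m$ for $j\le n/2$.

Also $\mathbb P(T=k)\le4\,\mathbb ET/m$. Substituting into (15) gives $H\le16p\log(e/p)$. In particular $H\le32\sqrt p$, so $\log(e/p)\le8L$ and $p\ge H/(128L)$. Together with $p\ge c/(2w)$, this is the required lower bound.

**Step 3: Upper bound on $p$.** Let $z=\max\{2,-b_t/\sqrt{v_t}\}$ and $p'=\bar\Phi(z)\ge\bar\Phi(2)p$. Start from $x_t=-z\sqrt{v_t}\le b_t$, where no policy has positive value. Put

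$$k=\min\{n,\lceil z^2t\rceil\},\qquad\rho_j=\sqrt{v_{t+j}/v_t},\qquad\mathcal E=\{x_{t+k}>4\sqrt{v_{t+k}}\}.$$

Then $\rho_k\le1/z$ and $k\le4z^2m$. By (F3), there is an absolute constant $\varepsilon\in(0,\frac14)$ such that

$$\mathbb P(\mathcal E)=\bar\Phi\Big(\frac{z+4\rho_k}{\sqrt{1-\rho_k^2}}\Big)\ge\bar\Phi(z+6/z)\ge4\varepsilon p' .$$

Consider the policy that abandons at the first $j<k$ with $Y_j\le\varepsilon p'$, and otherwise acts optimally from time $t+k$. Since $Y_k\ge\frac12$ on $\mathcal E$, we have $\mathbb P(\mathcal E,\ x_\tau>0)\ge2\varepsilon p'$. The probability of abandoning before $t+k$ on a path with $x_\tau>0$ is at most $\varepsilon p'$. So the policy reaches $\mathcal E$ with probability at least $\varepsilon p'$. Its value is not positive, so (14) gives

$$\frac{\varepsilon p'w}2\le c\sum_{j=0}^{k-1}\mathbb P(Y_j>\varepsilon p').$$

By (F3), $\Phi^{-1}(\varepsilon p')\ge-z-\log(1/\varepsilon)/z$. A Chernoff bound with parameter $z/2$ now gives

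$$\mathbb P(Y_j>\varepsilon p')\le\mathbb P\Big(\sqrt{1-\rho_j^2}\,\xi>z(1-\rho_j)-\frac{\log(1/\varepsilon)}z\Big)\le\varepsilon^{-1/2}e^{-z^2(1-\rho_j^2)/8}.$$

Moreover, $1-\rho_j^2=\frac jm\cdot\frac t{t+j}\ge\frac12\min\{j/m,1\}$. Summing over $j$,

$$p'\lesssim\frac cw\Big(1+\frac m{z^2}+ke^{-z^2/16}\Big)\lesssim\frac cw\Big(1+\frac m{z^2}\Big).$$

Since $m\ge\frac12$, this implies $p'\lesssim H$, and hence $z^2\asymp\log(e/p')\gtrsim L$. This proves the first part of (5).

Let $\Lambda=\operatorname{logit}q-\operatorname{logit}p$. By (14), $1-p\asymp1$. So

$$e^\Lambda=\frac{q(1-p)}{wp}\asymp\frac n{1+m/L}\asymp e^{\ell},$$

which is the second part of (5).

**Step 4: From log-odds to optimism.** Let $n\ge2$. We first show $\Lambda\gtrsim1$. If $q\ge\Phi(3)$, this follows from (14).

Otherwise, put $s=t+\lfloor n/2\rfloor$, $a=\Phi^{-1}(q)$ and $a'=\Phi^{-1}(q/4)<0$. Then $\mathbb P(A_s^c)\ge q/2$, so $\mathbb P(A_s^c,\ Z_s\ge a')\ge q/4$. Also $v_s/v_t\le\frac23$. By (4),

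$$q-p\ge\mathbb P(A_s^c,\ Z_t>a)\ge\frac q4\,\bar\Phi\big(\sqrt3\,(a-a')\big)\gtrsim q,$$

because $a-a'$ is bounded for $q\le\Phi(3)$. Hence $\Lambda\ge\log(q/p)\gtrsim1$. Since $\ell\ge\log2$ and $|\Lambda-\ell|\lesssim1$, we get $\Lambda\asymp\ell$.

By (F3), the derivative of $y\mapsto\Phi^{-1}(e^y/(1+e^y))$ is $\asymp(1+|y|)^{-1/2}$. Integrating from $\operatorname{logit}p$ to $\operatorname{logit}q$ gives

$$\frac{\Delta_t}{\sqrt{v_t}}\asymp\frac{\Lambda}{\sqrt{1+\Lambda+|\operatorname{logit}q|}} . \tag{16}$$

If $q\le\frac12$, then $1+|\operatorname{logit}q|\asymp\log(1/q)$. If $q>\frac12$, then $0<\operatorname{logit}q\le\log(n/t)\le\ell$. In both cases, (16) gives (6). □

The same integration applies with $c$ in place of $p$. Since $\log n\le\operatorname{logit}q-\operatorname{logit}c\le2\log n$, it gives the order of the upper bound (3) used in Table 1.
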